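\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand\Var{\mathrm{Var}}
\newcommand\IMSE{\mathrm{IMSE}}
\newcommand\ii{\mathrm{i}}
\newcommand\gp{\hat g^{pro}_n}
\title{Sharp spectral thresholds for the projection estimator in nonparametric regression with stationary errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract:}
The projection estimator of Benelmadani, Benhenni and Louhichi is defined for any invertible autocovariance, but was analysed only for errors as rough as Brownian motion. We determine how much smoother the errors may be. We use a polynomial smoothing kernel and stationary errors, at least as smooth as the Ornstein--Uhlenbeck process, with spectral density comparable to $e^{-V(|\omega|)}$ for a concave $V$. Put $\lambda=\limsup V(\omega)\log\omega/\omega$. For the uniform design, the bias expansion and the asymptotic normality hold at distance greater than $\lambda/\pi$ from the edges of $[0,1]$. This width is exact. For one $C^\infty$ regression function, the integrated mean squared error on every interval at distance $0<d<\lambda/\pi$ from the edges is $\exp(n^{1-\pi d/\lambda+o(1)})$ along a subsequence, whatever the number of experimental units. Non-uniform designs break down much earlier. Take the spectral density $e^{-|\omega|^\gamma}$, a bandwidth $n^{-\beta}$ with $0<\beta<1$, and a smooth non-constant design density varying by a factor of at most four. The estimator is then consistent for all $C^\infty$ functions if $\gamma<1/2$, and it is not if $1/2<\gamma<1$.

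\section{Introduction}

In growth curve studies and in pharmacokinetics, a mean curve has to be recovered from several individuals, all measured at the same times. The usual model is
\begin{equation}\label{model}
Y_j(t_i)=g(t_i)+\varepsilon_j(t_i),\qquad i=1,\dots,n,\quad j=1,\dots,m,
\end{equation}
where the $\varepsilon_j$ are independent copies of a centered process $\varepsilon$ with autocovariance $R$. Hart and Wehrly (1986) \cite{HW} studied in this model the estimator of Gasser and M\"uller (1979) \cite{GM}, whose weights ignore $R$.

Benelmadani, Benhenni and Louhichi (2018) \cite{BBL} proposed to use $R$, through an orthogonal projection in its Reproducing Kernel Hilbert Space (RKHS). They worked under the conditions of Sacks and Ylvisaker (1966) \cite{SY}, in which the derivative of $R$ jumps on the diagonal. They obtained the classical bias expansion, the asymptotic normality, and a smaller variance than that of Gasser and M\"uller. Their construction does not need the jump, and a projection reduces the variance for every $R$. We therefore ask how far the bias expansion, and with it the consistency, extends towards smoother errors.

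The estimator is a smoothed kriging interpolant, so the question concerns kriging for functions outside the RKHS. Vazquez and Bect (2010) \cite{VB} pointed out that this depends on the size of the weights, about which little was known. Two extreme cases have been studied. When the RKHS is a Sobolev space, convergence and stability results were given by Narcowich, Ward and Wendland (2006) \cite{NWW}, De Marchi and Schaback (2010) \cite{DS}, and Karvonen, Kanagawa and S\"arkk\"a (2019) \cite{KKS}. For particular analytic kernels, Platte and Driscoll (2005) \cite{PD} and Platte (2011) \cite{Pl} described a Runge phenomenon. In between, error and variance bounds inside the RKHS are available; see Rieger and Zwicknagl (2010) \cite{RZ}, and recently Janz, Akhavan and Tsybakov (2026) \cite{JAT} and Karvonen and Oates (2026) \cite{KO}. We know of no earlier work that locates the onset of divergence at interior points.

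We find two thresholds, within the class of spectral densities described in Section~\ref{s2}. For the uniform design, the critical decay is $\exp(-\lambda|\omega|/\log|\omega|)$, and it produces two zones of divergence of width exactly $\lambda/\pi$. For smooth, moderately non-uniform designs, the critical member of the family $\exp(-|\omega|^\gamma)$ is $\gamma=1/2$.

Several tools are classical. We use Hermite's contour formula, Blaschke products in a strip as in Sugihara (2003) \cite{Su}, the recursion of Trench (1964) \cite{Tr} for Toeplitz inverses, and exponential weights in the manner of Combes and Thomas (1973) \cite{CT}.

Section~\ref{s2} presents the estimator and the assumptions. Sections~\ref{s3} and~\ref{s4} treat the uniform and the non-uniform designs. Section~\ref{s5} returns to the estimator of Gasser and M\"uller. The proofs are in Section~\ref{s6}, and four technical lemmas are in the Appendix.

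\section{The estimator and the error process}\label{s2}

\subsection{Projection estimator}

Let $f\in C^\infty([0,1])$ be a positive density with distribution function $F$. The regular design generated by $f$ is $T_n=\{t_i=F^{-1}(i/n),\ 1\le i\le n\}$, and the uniform design corresponds to $f\equiv1$. For a kernel $K$ and a bandwidth $h$, put $\varphi_{x,h}(t)=h^{-1}K((x-t)/h)$.

\begin{definition}[\cite{BBL}]
Let $\overline Y=m^{-1}\sum_jY_j$. The projection estimator in Model \eqref{model} is $\gp(x)=\sum_{i=1}^nm_{x,h}(t_i)\overline Y(t_i)$, where the weights solve
\[
\sum_{i=1}^nm_{x,h}(t_i)R(t_i,t_k)=\int_0^1R(s,t_k)\varphi_{x,h}(s)\,ds,\qquad k=1,\dots,n.
\]
\end{definition}

We take $R(s,t)=R(s-t)=\int e^{\ii\omega(s-t)}S(\omega)\,d\omega$. For a finite real measure $\mu$, write $\hat\mu(\omega)=\int e^{\ii\omega t}d\mu(t)$ and
\[
\|\mu\|_S^2=\int|\hat\mu|^2S=\iint R(s-t)\,d\mu(s)\,d\mu(t).
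\]
Define
\[
\mu_{x,h}=\varphi_{x,h}(t)\,dt-\sum_{i=1}^nm_{x,h}(t_i)\delta_{t_i},\qquad r_h(x)=\|\mu_{x,h}\|_S .
\]
By definition, $\mu_{x,h}$ is orthogonal to all measures carried by $T_n$. Hence no other choice of weights gives a smaller norm. With $\sigma_{x,h}=\|\varphi_{x,h}\,dt\|_S$, we have
\begin{equation}\label{basic}
\mathbb E\,\gp(x)=\int\varphi_{x,h}\,g-\int g\,d\mu_{x,h},\qquad \Var\,\gp(x)=\frac{\sigma_{x,h}^2-r_h^2(x)}m .
\end{equation}
The quantity $r_h^2(x)/m$ is the residual variance of \cite{BBL}.

The index $h=0$ means that $\varphi_{x,h}\,dt$ is replaced by $\delta_x$, which gives simple kriging. By linearity, $\mu_{x,h}=\int\varphi_{x,h}(t)\mu_{t,0}\,dt$.

\subsection{Assumptions and comments}

\begin{itemize}
\item[(A)] $S$ is even, and $S(\omega)e^{V(|\omega|)}$ lies between two positive constants. The function $V$ is continuous and concave on $[0,\infty[$ and $C^1$ on $]0,\infty[$. Moreover $V(0)=0$, and $V'(\omega)\ge2/(1+\omega)$ for large $\omega$.
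\item[(B)] $K$ is an even polynomial on $[-1,1]$, vanishes elsewhere, and has integral one. We put $B=\int t^2K(t)\,dt$.
\item[(C)] $h=h(n)\to0$ and $nh\to\infty$.
\end{itemize}

The last condition in (A) excludes errors rougher than the Ornstein--Uhlenbeck process. Assumption (B) covers the quartic kernel used in \cite{BBL}; the polynomial form is needed only for the lower bounds. Our results depend on
\[
\lambda=\limsup_{\omega\to\infty}\frac{V(\omega)\log\omega}{\omega}\in[0,\infty].
\]

\begin{example}
Assumption (A) holds in the following cases.
\begin{enumerate}
\item The Mat\'ern processes of index $\nu\ge1/2$, with $V(\omega)=(2\nu+1)\log(1+\omega)$ and $\lambda=0$.
\item $S(\omega)=e^{-|\omega|^\gamma}$ with $0<\gamma<1$. Here $R$ is $C^\infty$ and $\lambda=0$.
\item $V(\omega)=\lambda\int_0^\omega du/\log(e+u)$, for any $0<\lambda<\infty$.
\item $R(t)=1/(1+t^2)$, with $V(\omega)=\omega$ and $\lambda=\infty$.
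\end{enumerate}
\end{example}

An \emph{inner interval} is a compact subinterval $J$ of $]0,1[$ of positive length. We put $d(x)=\min(x,1-x)$, $d(J)=\min_Jd$, and
\[
\IMSE_J=\int_J\mathbb E\big(\gp(x)-g(x)\big)^2dx .
\]
The positive constants $c,C$ may change from line to line. They do not depend on $n$, on $m$, or on a point varying in a fixed inner interval. All estimates are meant for large $n$.

\section{Local asymptotic results for the uniform design}\label{s3}

In this section $t_i=i/n$ for all $i\in\mathbb Z$, and
\[
N=\pi n,\qquad \tau_-=V'(N),\qquad \tau_+=V(N)/N .
\]
Assumption (A) gives $c/n\le\tau_-\le\tau_+\le C$.

\subsection{Evaluation of the residual variance}

Let $b_\tau(z)=\tanh(\pi z/(2\tau))$ and $q(u)=-\log|b_1(u)|$. The effect of the unobserved lattice points is measured by
\[
M_\tau(t)=\sum_{i\in\mathbb Z\setminus\{1,\dots,n\}}q\Big(\frac{t-t_i}\tau\Big),\qquad M^*_\tau(x)=\max_{|t-x|\le h}M_\tau(t).
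\]
The function $M_\tau$ is convex on $]0,1+1/n[$. Like $T_n$, it is invariant under the reflection $t\mapsto1+1/n-t$. Away from zero, $q(u)\asymp e^{-\pi|u|}$ and $|q^{(k)}(u)|\le C_ke^{-\pi|u|}$. Summing a geometric series gives, on inner intervals and for $c/n\le\tau\le C$,
\begin{equation}\label{M}
M_\tau(t)\asymp n\tau e^{-\pi d(t)/\tau},\qquad |M_\tau^{(k)}(t)|\le C_kn .
\end{equation}

\begin{proposition}\label{p1}
Suppose that (A)--(C) hold. For $x$ in an inner interval and $\tau_+\le\tau\le C$,
\[
n^{-C}e^{2M^*_{\tau_-}(x)}\le e^{V(N)}r_h^2(x)\le\frac Ch+Ce^{2M^*_\tau(x)}\int_0^Ne^{-(\tau-\tau_+)v}\,dv .
\]
\end{proposition}

The next result uses only stationarity. It shows that the residual variance cannot vary much with $x$ unless the weights are large. We write $|m_{x,h}|$ for the Euclidean norm of the vector of weights.

\begin{proposition}\label{p2}
Let $[x-h,x+h+1/n]\subset[0,1]$. For every non-zero measure $\nu=\sum_{i=1}^nc_i\delta_{t_i}$,
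\[
|m_{x,h}|+|m_{x+1/n,h}|\ge\frac{\max_i|c_i|}{\|\nu\|_S}\,\big|r_h(x)-r_h(x+1/n)\big| .
\]
\end{proposition}

\subsection{Bias, variance and asymptotic normality}

\begin{theorem}\label{t1}
Suppose that (A)--(C) hold and that the design is uniform. Let $g\in C^2([0,1])$, and let $J$ be an inner interval with $d(J)>\lambda/\pi$. Then, uniformly for $x\in J$,
\begin{gather*}
\mathbb E\,\gp(x)-g(x)=\frac12h^2g''(x)B+o(h^2)+O\Big(\frac1{n\sqrt h}\Big),\\
0\le\frac{\sigma^2_{x,h}}m-\Var\,\gp(x)\le\frac Cm\,e^{-V(\pi n)}\Big(\frac1h+\log n\Big).
\end{gather*}
In particular, $\IMSE_J\to0$ as $n,m\to\infty$. If also $\sqrt m\,(h^2+n^{-1}h^{-1/2})\to0$, then $\sqrt m\,(\gp(x)-g(x))$ converges in distribution to $\mathcal N(0,R(0))$.
\end{theorem}

The corresponding remainder in the bias in \cite{BBL} is $O(1/(nh))$.

\subsection{Divergence of the IMSE}

\begin{theorem}\label{t2}
Suppose that (A)--(C) hold, that the design is uniform and that $0<\lambda\le\infty$. There is a function $g\in C^\infty([0,1])$ such that, for every inner interval $J$ with $d(J)<\lambda/\pi$ and every sequence $m=m(n)\ge1$,
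\[
\limsup_{n\to\infty}\frac{\log\log(e+\IMSE_J)}{\log n}=1-\frac{\pi d(J)}\lambda .
\]
If $\lambda<\infty$ and $V(\omega)\sim\lambda\omega/\log\omega$, the upper limit is a limit.
\end{theorem}

Theorems \ref{t1} and \ref{t2} give the following characterization.

\begin{corollary}\label{c1}
Under (A)--(C) and for the uniform design, the following statements are equivalent.
\begin{enumerate}
\item $\IMSE_J\to0$ as $n,m\to\infty$, for all $g\in C^2([0,1])$ and all inner intervals $J$.
\item The same holds for all $g\in C^\infty([0,1])$.
\item $\log S(\omega)=o(\omega/\log\omega)$ as $\omega\to\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $\lambda\ge\pi/2$ the estimator diverges on every inner interval, although $R$ need not be analytic. The threshold also differs from Krein's criterion for a deterministic process. If $V'(\omega)=1/(\log\omega\,\log\log\omega)$ for large $\omega$, then $\int_1^\infty V(\omega)\omega^{-2}d\omega=\infty$, but $\lambda=0$.
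\end{remark}

\begin{remark}\label{r0}
Theorem \ref{t2}, Corollary \ref{c1} and the consistency in Theorem \ref{t1} also hold for $h=0$. Thus $\lambda/\pi$ is the width of the Runge zone of kriging itself. The changes in the proofs are given at the end of Section \ref{pt2}.
\end{remark}

\section{Non-uniform regular designs}\label{s4}

The results of \cite{BBL} hold for general regular designs. Theorem \ref{t1} has no such extension. In this section
\[
S(\omega)=e^{-|\omega|^\gamma},\qquad V(\omega)=\omega^\gamma,\qquad 0<\gamma<1,
\]
so that $\lambda=0$. We put $N(t)=\pi nf(t)$ and $\Delta=n^{3\gamma-2}\log^4n+\log n$.

\begin{proposition}\label{p3}
For $t$ in an inner interval, $r_0(t)\le\exp\{-\frac12V(N(t))+C\Delta\}$.
\end{proposition}

\begin{theorem}\label{t3}
Suppose that $S(\omega)=e^{-|\omega|^\gamma}$, that (B) and (C) hold, and that the design is generated by a positive density $f\in C^\infty([0,1])$. Let $0<x<1$.
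\begin{enumerate}
\item[(i)] Let $0<\gamma<1/2$ and $\max f<2^{1/\gamma}f(x)$. Then, for every $g\in C^\infty([0,1])$,
\[
\mathbb E\,\gp(x)-g(x)=\tfrac12h^2g''(x)B+o(h^2).
\]
\item[(ii)] Let $1/2<\gamma<1$, $f'(x)\ne0$ and $nh\ge n^\epsilon$ for some $\epsilon>0$. Then there are $g\in C^\infty([0,1])$ and $c>0$ such that, for all large $n$,
\[
|\mathbb E\,\gp(x)-g(x)|\ge\exp(cn^{2\gamma-1}).
\]
\end{enumerate}
\end{theorem}

By \eqref{basic} the variance is always $O(1/m)$, which gives the next corollary.

\begin{corollary}
In the setting of Theorem \ref{t3}, let $f$ be non-constant with $\max f\le4\min f$. Let $h=n^{-\beta}$ with $0<\beta<1$, and let $0<\gamma<1$ with $\gamma\neq1/2$. Then $\gp(x)\to g(x)$ in mean square as $n,m\to\infty$, for all $x\in\,]0,1[$ and all $g\in C^\infty([0,1])$, if and only if $\gamma<1/2$.
\end{corollary}

\begin{remark}
We do not settle the critical cases $d(J)=\lambda/\pi$ and $\gamma=1/2$. Nor do we determine the best constant in the condition on $\max f$ in Theorem \ref{t3}(i).
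\end{remark}

\section{Comparison with the Gasser and M\"uller estimator}\label{s5}

The weights of Gasser and M\"uller are the integrals of $\varphi_{x,h}$ over cells around the design points. They sum to one, their absolute values sum to at most $\int|K|$, and they vanish when $|t_i-x|>h+C/n$. Hence, under (A)--(C), this estimator is consistent in mean square on inner intervals, for every regular design and every continuous $g$.

For rough errors, the projection improves on its variance by a term of order $1/(mn^2h)$ \cite{BBL}. In the situations of Theorems \ref{t2} and \ref{t3}(ii), the same use of the true autocovariance creates a bias that no power of $n$ bounds. Further experimental units do not reduce this bias.

\section{Proofs}\label{s6}

We use repeatedly that $|b_\tau|\le1$ in the strip $|\Im z|\le\tau/2$, with equality on its boundary. Assumption (A) also gives
\begin{equation}\label{quad}
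e^{V(\omega)-V(\omega')}\le C\Big(\frac{1+\omega}{1+\omega'}\Big)^2\qquad\text{for }0\le\omega\le\omega'.
\end{equation}

\subsection{Proof of Proposition \ref{p1}}

Let
\[
W_\tau(z)=\prod_{i\le0}b_\tau(z-t_i)\prod_{i>n}b_\tau(t_i-z).
\]
This function is holomorphic for $|\Im z|<\tau$ and has modulus one for $|\Im z|=\tau/2$. Its zeros are the unobserved lattice points, and they are simple. On $]0,1]$ it equals $e^{-M_\tau}$.

\textbf{Lower bound.} Take $\tau=\tau_-$. By convexity and reflection, we may assume that $M_\tau^*(x)=M_\tau(x-h)$. The function $\sin(Nz)/W_\tau(z)$ is holomorphic and vanishes on $T_n$. It is bounded in the strip $|\Im z|\le\tau/2$, because $|W_\tau|$ dominates the periodic function $\prod_{i\in\mathbb Z}|b_\tau(z-t_i)|$, which has the same zeros as $\sin(Nz)$. On the boundary its modulus is at most $e^{\tau N/2}$.

By \eqref{M}, Lemma \ref{l2} applies to $\Theta(t)=\ii Nt+M_\tau(t)$ with $\varrho=h$, $\eta=2h$ and $L=p+3$. Let $A$ be the function it provides, and put $u(z)=A(z)\sin(Nz)/W_\tau(z)$. Lemma \ref{l2}, and Lemma \ref{l1} with $\Omega=N$, give
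\[
n^{-C}e^{M^*_\tau(x)}\le\Big|\int\varphi_{x,h}u\Big|=\Big|\int u\,d\mu_{x,h}\Big|\le n^Ce^{V(N)/2}r_h(x).
\]

\textbf{Upper bound.} For $t\in\,]0,1[\,\setminus T_n$, integrate
\[
\frac{\sin(Nt)}{W_\tau(t)}\cdot\frac{e^{\ii\omega z}\,W_\tau(z)}{\tau\sinh((z-t)/\tau)\,\sin(Nz)}
\]
around the strip $|\Im z|\le\tau/2$. Vertical sides through midpoints of the lattice contribute nothing in the limit. The only poles are $t,t_1,\dots,t_n$. The sum of the residues is $\hat\nu_t(\omega)$, where $\nu_t-\delta_t$ is a real measure carried by $T_n$. On the boundary, $|\sin(Nz)|\ge ce^{\tau N/2}$. Hence $\nu=\int\varphi_{x,h}(t)\nu_t\,dt$ satisfies
\begin{equation}\label{nu}
|\hat\nu(\omega)|\le Ce^{M^*_\tau(x)}e^{-\tau(N-|\omega|)/2}\qquad\text{for }|\omega|\le N.
\end{equation}

By minimality, $r_h(x)\le\|\nu\|_S$. For $|\omega|\le N$, concavity gives $S(\omega)\le Ce^{-V(N)+\tau_+(N-|\omega|)}$. With \eqref{nu}, this bounds the contribution of these frequencies as required.

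For $|\omega|>N$, we have $S(\omega)\le Ce^{-V(N)}(N/\omega)^2$ by \eqref{quad}. The function $\hat\nu-\hat\varphi_{x,h}$ has period $2N$, and $\int|\hat\varphi_{x,h}|^2\le C/h$. Thus
\[
\int_{|\omega|>N}|\hat\nu|^2S\le Ce^{-V(N)}\Big(\frac1h+\int_{-N}^N|\hat\nu|^2\Big).
\]
A second use of \eqref{nu} completes the proof. $\Box$

\subsection{Proof of Proposition \ref{p2}}

Let $H_{k,l}$ be the span of $\delta_{t_k},\dots,\delta_{t_l}$, and let $P_{k,l}$ be the projection of $\varphi_{x,h}\,dt$ on $H_{k,l}$. Let $\xi=\sum_{i=0}^n\phi_i\delta_{t_i}$ be a unit vector of $H_{0,n}$ orthogonal to $H_{1,n}$. Put $\phi_i^*=\phi_{n-i}$. Since $R$ is even, $\xi^*=\sum\phi^*_i\delta_{t_i}$ is a unit vector orthogonal to $H_{0,n-1}$. Hence, for some real $\alpha$ and $\beta$,
\[
P_{0,n}=P_{1,n}+\alpha\xi=P_{0,n-1}+\beta\xi^* .
\]
The coefficients of $P_{1,n}$ are $m_{x,h}$. By stationarity, those of $P_{0,n-1}$ are $m_{x+1/n,h}$. If $\rho=\|\varphi_{x,h}\,dt-P_{0,n}\|_S$, then $r_h^2(x)=\rho^2+\alpha^2$ and $r_h^2(x+1/n)=\rho^2+\beta^2$. Therefore
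\[
|m_{x,h}|+|m_{x+1/n,h}|\ge|\alpha\phi-\beta\phi^*|\ge|\phi|\,\big||\alpha|-|\beta|\big|\ge|\phi|\,|r_h(x)-r_h(x+1/n)|.
\]

It remains to bound $|\phi|$ from below. Let $\Sigma=(R(t_i-t_j))_{1\le i,j\le n}$, $D_i=(\Sigma^{-1})_{ii}$ and $D_0=0$. The inverse of a Gram matrix is the sum of the matrices $vv^{\top}$ over the coefficient vectors $v$ of any orthonormal basis. Applied to $H_{0,n}$, this gives
\[
\mathrm{diag}(0,\Sigma^{-1})+\phi\phi^{\top}=\mathrm{diag}(\Sigma^{-1},0)+\phi^*\phi^{*\top}.
\]
The diagonal entries show that $D_{i+1}\le D_i+\phi_i^2$, so that $D_i\le|\phi|^2$. Finally, $c_i^2\le D_i\|\nu\|_S^2$ by the Cauchy--Schwarz inequality. $\Box$

\subsection{Proof of Theorem \ref{t1}}

Choose $\lambda<\lambda'<\pi d(J)$ and $\tau=\lambda'/\log n$. Then $\tau-\tau_+\ge c/\log n$. By \eqref{M}, $M_\tau^*(x)\le Cn^{1-\pi(d(J)-h)/\lambda'}\to0$ on $J$. Proposition \ref{p1} gives
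\[
e^{V(N)}r_h^2(x)\le C(h^{-1}+\log n),
\]
which is the statement on the variance.

Since $S\ge ce^{-V(N)}$ on $[-N,N]$, Parseval's identity gives, on any inner interval,
\begin{equation}\label{parseval}
|m_{x,h}|^2=\frac1{2N}\int_{-N}^N|\hat\varphi_{x,h}-\hat\mu_{x,h}|^2\le C+\frac Cn\,e^{V(N)}r_h^2(x).
\end{equation}
Extend $g$ to a $C^2$ function on $\mathbb R$ with compact support. By the Cauchy--Schwarz inequality,
\[
\Big|\int g\,d\mu_{x,h}\Big|^2\le C\int\frac{|\hat\mu_{x,h}(\omega)|^2}{(1+|\omega|)^4}\,d\omega\le\frac C{n^2}e^{V(N)}r_h^2(x)+\frac C{n^3}\big(1+|m_{x,h}|^2\big).
\]
Here we used \eqref{quad} for $|\omega|\le N$, and periodicity for $|\omega|>N$. So $\int g\,d\mu_{x,h}=O(n^{-1}(h^{-1}+\log n)^{1/2})$ on $J$. This is $O(1/(n\sqrt h))$ when $h\le1/\log n$, and $o(h^2)$ otherwise. Taylor's formula in \eqref{basic} now gives the bias.

Finally, the $\mathbb L^2$ norm of $\sum_im_{x,h}(t_i)\varepsilon(t_i)-\varepsilon(x)$ is at most $r_h(x)+\|\varphi_{x,h}\,dt-\delta_x\|_S$, which tends to zero. Thus
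\[
\sqrt m\,\big(\gp(x)-\mathbb E\,\gp(x)\big)-m^{-1/2}\sum_j\varepsilon_j(x)\to0\quad\text{in }\mathbb L^2,
\]
and the Central Limit Theorem applies. $\Box$

\subsection{Proof of Theorem \ref{t2}}\label{pt2}

\textbf{Upper bound.} By \eqref{basic}, \eqref{parseval} and Proposition \ref{p1}, we have $\IMSE_J\le n^C\exp(2\max_JM^*_{\tau_+})$. Since $\limsup\tau_+\log n\le\lambda$, \eqref{M} gives $\max_JM^*_{\tau_+}\le n^{1-\pi d(J)/\lambda+o(1)}$.

\textbf{Choice of a subsequence.} We claim that, along some sequence of integers $n$,
\begin{equation}\label{good}
\tau_-/\tau_+\to1\qquad\text{and}\qquad\tau_+\log n\to\lambda .
\end{equation}
The function $T(\omega)=V(\omega)/\omega$ is non-increasing, and $d\log T/d\log\omega=V'/T-1$. Take $\omega_k\to\infty$ with $T(\omega_k)\log\omega_k\to\lambda$. In the range
\[
\log\omega_k-\sqrt{\log\omega_k}\le\log\omega\le\log\omega_k
\]
we have $c/\log\omega_k\le T\le C$, so $\log T$ varies by $O(\log\log\omega_k)$. The mean value theorem gives $\omega_k'$ in this range with $V'(\omega'_k)/T(\omega'_k)\to1$. By monotonicity and the definition of $\lambda$, also $T(\omega_k')\log\omega_k'\to\lambda$. For $n=\lfloor\omega_k'/\pi\rfloor$,
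\[
V'(\omega_k')\le\tau_-\le\tau_+\le T(\omega_k')\,\omega_k'/N,
\]
and \eqref{good} follows.

If $V(\omega)\sim\lambda\omega/\log\omega$, then \eqref{good} holds along all integers, because $\tau_-\ge(V(2N)-V(N))/N$. From now on, $n$ runs through a sequence satisfying \eqref{good}.

\textbf{Size of the weights.} Fix $0<x_0<x_1<x_2<x_3<\min(1/2,\lambda/\pi)$. We first show that
\begin{equation}\label{gap}
\Gamma_n:=M_{\tau_-}(x_1)-M_{\tau_+}(x_2)\ge cM_{\tau_-}(x_1)=n^{1-\pi x_1/\lambda+o(1)} .
\end{equation}
The equality follows from \eqref{M} and \eqref{good}. The sequence $\tau_+$ decreases to a limit $\tau_0$. If $\tau_0=0$, the same two relations give $M_{\tau_+}(x_2)/M_{\tau_-}(x_1)\to0$. If $\tau_0>0$, then
\[
M_{\tau_\pm}(t)/n\to\int_{\mathbb R\setminus[0,1]}q((t-s)/\tau_0)\,ds .
\]
The derivative of this limit is $q((1-t)/\tau_0)-q(t/\tau_0)$, which is negative for $t<1/2$. This proves \eqref{gap}.

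Next, take $\tau=\tau_+$, let $t_k$ be a design point nearest to $1/2$, and put
\[
\nu=\sum_{i=1}^n\frac{(-1)^iW_\tau(t_i)}{\cosh((t_i-t_k)/\tau)}\,\delta_{t_i}.
\]
Then $\hat\nu(\omega)$ is the sum of the residues in $|\Im z|<\tau/2$ of
\[
\frac{Ne^{\ii\omega z}W_\tau(z)}{\cosh((z-t_k)/\tau)\sin(Nz)} .
\]
Thus $|\hat\nu(\omega)|\le Cne^{-\tau(N-|\omega|)/2}$ for $|\omega|\le N$. Since $\hat\nu$ has period $2N$, we get $\|\nu\|_S\le n^Ce^{-V(N)/2}$, as in Proposition \ref{p1}. The $k$-th coefficient of $\nu$ has modulus $e^{-M_\tau(t_k)}\ge e^{-M_\tau(x_2)}$.

Let $x\in[x_0,x_0+1/n]$ and $l=\lfloor n(x_3-x_0)\rfloor-1$. Proposition \ref{p1} gives
\[
e^{V(N)/2}r_h(x)\ge n^{-C}e^{M_{\tau_-}(x_1)},\qquad e^{V(N)/2}r_h(x+l/n)\le n^Ce^{M_{\tau_+}(x_2)} .
\]
Apply Proposition \ref{p2} at the points $x+j/n$ for $0\le j<l$, and add the inequalities. We obtain
\[
2\sum_{j=0}^l|m_{x+j/n,h}|\ge n^{-C}e^{\Gamma_n}-n^C .
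\]
Integrating in $x$ and using \eqref{gap} yields
\begin{equation}\label{large}
\int_{x_0}^{x_3}|m_{x,h}|\,dx\ge\exp\big(n^{1-\pi x_1/\lambda+o(1)}\big).
\end{equation}
The same bound holds on the reflected interval.

\textbf{Conclusion.} Given $J$, we can place $[x_0,x_3]$ or $[1-x_3,1-x_0]$ in the interior of $J$, with $x_1$ arbitrarily close to $d(J)$. Hence
\[
\max_i\|m_{\cdot,h}(t_i)\|_{L^2(J)}\ge\exp\big(n^{1-\pi d(J)/\lambda+o(1)}\big).
\]
Lemma \ref{l3}, applied to the intervals with rational endpoints, gives one $g\in C^\infty$ for which $\|\mathbb E\,\gp-g\|_{L^2(J)}$ satisfies the same lower bound. The other intervals are approximated from inside. The bias does not depend on $m$, so the theorem follows. $\Box$

\medskip
\textbf{The case $h=0$ (Remark \ref{r0}).} In the upper bound of Proposition \ref{p1}, $1/h$ is replaced by $n$, because $|\hat\delta_x|=1$ and $\int_N^\infty S\le Cne^{-V(N)}$. The bias in Theorem \ref{t1} becomes $O(n^{-1/2})$. For the lower bound, take $A(z)=e^{-z^2}$; Lemma \ref{l2} is not needed. The bound on $r_0(x)$ acquires a factor $|\sin(Nx)|$, which does not affect the integral \eqref{large}.

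\subsection{Proof of Proposition \ref{p3}}

We may assume that $t\notin T_n$. Put
\[
\Omega=N(t),\qquad\tau=V'(\Omega),\qquad\kappa=2\tau/\gamma,\qquad\ell=3\kappa\log n .
\]
Let $\Pi=\Pi_\kappa$ be the product in Lemma \ref{l4}, and let
\[
\chi(z)=\exp\Big\{1-\cosh\frac{z-t}\kappa-\frac12(\kappa-\tau)N'(t)(z-t)\Big\}.
\]
Define
\[
\nu=\delta_t-\sum_{i=1}^n\frac{\Pi(t)\chi(t_i)}{(t-t_i)\Pi'(t_i)}\,\delta_{t_i}.
\]
For $y\in\{\tau/2,\kappa/2\}$, the residue theorem gives
\[
\hat\nu(\omega)=\frac1{2\pi\ii}\oint_{|\Im z|=y}\frac{\Pi(t)\chi(z)e^{\ii\omega z}}{(z-t)\Pi(z)}\,dz .
\]

Write $s=\Re z$. For $|s-t|\ge\ell$, we have $|\chi(z)|\le\exp\{-\frac14\cosh((s-t)/\kappa)\}$, and this hyperbolic cosine is at least $n^3/2$. Also $1/|\Pi(z)|\le e^{Cn}$ on the contour, and $1/|\Pi'(t_i)|\le e^{Cn}$. So this range contributes at most $e^{-n^2}$ to the total variation of $\nu$, and to the integral when $|\omega|\le2\Omega$.

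For $|s-t|\le\ell$, Lemma \ref{l4} and the bound $n\kappa\ell^2=O(\Delta)$ give
\[
\log\big|\Pi(t)\chi(z)/\Pi(z)\big|\le-y\Omega+(\tau/2-y)N'(t)(s-t)+C\Delta .
\]
With $\xi=|\omega|-\Omega$, it follows that
\begin{equation}\label{nu2}
|\hat\nu(\omega)|\le\exp\{y\xi+C(y-\tau/2)n\ell+C\Delta\}\qquad\text{for }|\omega|\le2\Omega .
\end{equation}
Parts (b) and (c) of Lemma \ref{l4}, together with $|\sin(\pi nF(t))|\le Cn|t-t_i|$, bound the total variation of $\nu$ by $\exp(Cn\tau\ell+C\Delta)$.

Put $X=n\ell\log n$. Then $X=o(n)$, $n\tau\ell=o(\tau X)$ and $\tau X^2/n=O(\Delta)$. We split $\int|\hat\nu|^2S$ into three ranges.
\begin{itemize}
\item For $|\xi|\le X$, use \eqref{nu2} with $y=\tau/2$, and the Taylor bound $V(|\omega|)\ge V(\Omega)+\tau\xi-C\Delta$.
\item For $\xi<-X$, use \eqref{nu2} with $y=\kappa/2=\tau/\gamma$, and the concavity bound $V(|\omega|)\ge V(\Omega)-\tau|\xi|/\gamma$.
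\item For $\xi>X$, use the total variation, and $\int_{\Omega+X}^\infty S\le Cne^{-V(\Omega)-\tau X/2}$.
\end{itemize}
Each range contributes at most $e^{-V(\Omega)+C\Delta}$. Since $r_0(t)\le\|\nu\|_S$, the proof is complete. $\Box$

\subsection{Proof of Theorem \ref{t3}(i)}

Here $\Delta=O(\log n)$. We first remove a low-frequency component from $S$. We then show that the kriging weights of the remaining process are localized, and finally we restore the component.

\textbf{Splitting the spectral density.} By Bernstein's theorem, $S(\omega)=\int_0^\infty e^{-s\omega^2}\Lambda(ds)$ for a probability measure $\Lambda$ on $]0,\infty[$. Put
\[
s_0=n^{\gamma-2}\log n,\qquad\omega_0=n(\log n)^{-1/4}.
\]
Write $S=S_1+S_2$, where $S_1$ is the integral over $s\le s_0$. Let $R_1$ be the autocovariance associated with $S_1$. It is a mixture of Gaussian functions, and $0\le R_1(u)\le R(0)e^{-u^2/(4s_0)}$.

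We have $S_2(\omega)\le e^{-s_0\omega^2}$, and this is at most $S(\omega)/2$ for $|\omega|\ge\omega_0$. Since $S_1$ decreases on $[0,\infty[$,
\begin{equation}\label{S1}
S_1(\omega)\ge\tfrac12e^{-V(\max(|\omega|,\omega_0))},\qquad V(\omega_0)=o(n^\gamma).
\end{equation}
Now $V(\Omega)-\Omega V'(\Omega)=(1-\gamma)\Omega^\gamma$. So $S_1$ satisfies \eqref{tangent} for $\Omega\asymp n$, and Lemma \ref{l1} holds for these $\Omega$ with $S_1$ in place of $S$.

For $|\omega|\le\omega_0$ we have $|S_1'|\le2s_0\omega_0S_1$. For $|\omega|\ge\omega_0$ we have $|S_1'|\le|S'|\le2\omega_0^{\gamma-1}S_1$. In both cases $|S_1'|\le Cn^{\gamma-1}(\log n)S_1$. Let $y=\pm\sqrt n$. Since $s_0y^2\le1$ and $\gamma<1/2$,
\begin{equation}\label{pos}
\Re S_1(\omega+\ii y)=\int_0^{s_0}e^{sy^2-s\omega^2}\cos(2s\omega y)\,\Lambda(ds)\ge S_1(\omega)-e|yS_1'(\omega)|\ge\tfrac12S_1(\omega).
\end{equation}

\textbf{Localization.} Fix $t\in[x-h,x+h]\setminus T_n$. Let $\nu=\delta_t-\sum l_i\delta_{t_i}$ be the kriging residual for $S_1$, so that $\|\nu\|_{S_1}\le r_0(t)$. Let $d\nu_y(s)=e^{y(s-t)}d\nu(s)$. The measure $\nu_{2y}-\nu$ is carried by $T_n$, so it is orthogonal to $\nu$. After symmetrization, this gives
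\begin{align*}
\|\nu\|_{S_1}^2=\langle\nu,\nu_{2y}\rangle_{S_1}&=\iint R_1(s-s')\cosh(y(s-s'))\,d\nu_y(s)\,d\nu_y(s')\\
&=\int|\hat\nu_y(\omega)|^2\,\Re S_1(\omega+\ii y)\,d\omega .
\end{align*}
By \eqref{pos} and Proposition \ref{p3}, $\|\nu_y\|_{S_1}\le n^Ce^{-V(N(t))/2}$.

For each $i$, take $\kappa=V'(N(t_i))$ and
\[
v_i(z)=\frac{\Pi_\kappa(z)\,e^{-(z-t_i)^2}}{(z-t_i)\Pi_\kappa'(t_i)} .
\]
This function equals one at $t_i$ and zero at the other design points. Lemmas \ref{l1} and \ref{l4} give, for every measure $\mu$,
\begin{equation}\label{vi}
\Big|\int v_i\,d\mu\Big|\le n^Ce^{V(N(t_i))/2}\|\mu\|_{S_1},\qquad |v_i(t)|\le n^Ce^{Cn^\gamma|t-t_i|}.
\end{equation}
Apply this to $\mu=\nu_y$, where $y$ has the sign of $t_i-t$. We have $\int v_i\,d\nu_y=v_i(t)-l_ie^{\sqrt n|t-t_i|}$ and $|V(N(t_i))-V(N(t))|\le Cn^\gamma|t-t_i|$. Hence
\begin{equation}\label{decay}
|l_i|\le n^Ce^{-\sqrt n\,|t-t_i|/2}.
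\end{equation}

\textbf{Restoring $S_2$.} Let $w=R_1*\nu$. By \eqref{decay} and the Gaussian bound on $R_1$, we have $|w(s)|\le n^Ce^{-\sqrt n|s-t|/2}$ on $\mathbb R$. For $|s-t|\le1/\log n$ we use instead
\[
|w(s)|=|\langle\mu_{s,0},\nu\rangle_{S_1}|\le r_0(s)r_0(t).
\]
By Proposition \ref{p3}, these bounds give
\[
2\pi S_1(\omega)|\hat\nu(\omega)|\le\int|w|\le e^{-V(N(x))+o(n^\gamma)} .
\]
With \eqref{S1}, this controls $\hat\nu$ on $[-\omega_0,\omega_0]$. Outside this interval, $|\hat\nu|\le n^C$, and the integral of $S_2$ is at most $n^Ce^{-n^\gamma\sqrt{\log n}}$. Therefore
\[
\|\nu\|_{S_2}\le e^{-V(N(x))+o(n^\gamma)}.
\]

The measure $\zeta=\nu-\mu_{t,0}$ is carried by $T_n$. The two orthogonality relations give
\[
\|\zeta\|_S^2=\langle\zeta,\nu\rangle_S=\langle\zeta,\nu\rangle_{S_2}\le\|\zeta\|_S\|\nu\|_{S_2}.
\]
By \eqref{vi}, every coefficient of $\zeta$ is bounded by
\[
\exp\big\{(\pi n)^\gamma\big(\tfrac12(\max f)^\gamma-f(x)^\gamma+o(1)\big)\big\}.
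\]
This tends to zero, because $\max f<2^{1/\gamma}f(x)$. With \eqref{decay}, we conclude that $\mu_{t,0}$, and hence $\mu_{x,h}$, has total variation at most $n^C$.

Extend $g$ to a $C^\infty$ function with compact support, and write $g(t)=\int e^{\ii\omega t}\tilde g(\omega)\,d\omega$. Then
\[
\Big|\int g\,d\mu_{x,h}\Big|\le Ce^{V(\sqrt n)/2}r_h(x)+n^C\int_{|\omega|>\sqrt n}|\tilde g| .
\]
Proposition \ref{p3} gives $r_h(x)\le e^{-cn^\gamma}$. So both terms decay faster than any power of $n$, and they are $o(h^2)$. The result follows from \eqref{basic}. $\Box$

\subsection{Proof of Theorem \ref{t3}(ii)}

We treat the case $f'(x)>0$. The other case is its mirror image: reflection only changes the range of the index $i$ to $0,\dots,n-1$, which affects none of the estimates. Put
\[
a=x-h,\quad\Omega=N(a),\quad\tau=V'(\Omega),\quad E=n\tau^2\asymp n^{2\gamma-1},\quad k=\lfloor E/\log^2n\rfloor .
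\]
Then $\Delta=o(k)$ and $k\log n=o(E)$. Since $N$ increases near $x$, Proposition \ref{p3} gives
\begin{equation}\label{rh}
r_h(x)\le e^{-V(\Omega)/2+C\Delta}.
\end{equation}

Let $T'$ consist of the first $k$ design points to the right of $a+\tau$. They lie in $[a+\tau,a+2\tau]$. Define
\[
P(z)=\prod_{t_i\in T'}b_\tau(z-t_i),\qquad v=\Pi_\tau/P .
\]
The function $v$ vanishes on $T_n\setminus T'$ and has modulus one for $|\Im z|=\tau/2$. Let $G$ and $Q$ be as in Lemma \ref{l4} with $\kappa=\tau$. Near $x$ we have $Q'\ge cn\tau$. By \eqref{trunc}, $-\log|v|\ge Q-Ck\log n$. Therefore
\begin{equation}\label{small}
|v(t)|\le e^{-\tau\Omega/2-cE}\qquad\text{for }a+\tau/2\le t\le a+2\max(h,\tau).
\end{equation}

On $[a,a+\tau/2]$ we have $v=\pm\Im e^\Theta$, where $\Theta=\ii\pi nF+G-\log|P|$. There $-\log|P|\asymp k$, and $|(\log|P|)^{(j)}|\le C_jk\tau^{-j}$. Since $k/\tau=o(n\tau)$, the function $Q+\log|P|$ has derivative at least $cn\tau$. It follows that
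\[
\Re\Theta(a)\ge-\tau\Omega/2+ck,\qquad\Re\Theta(t)\le\Re\Theta(a)-cn\tau(t-a)+C\log n .
\]
Taylor's formula with step $\tau^2$ and Lemma \ref{l4}(b) give
\[
|G'|\le C\tau^{-2}(n\tau^3+\log n)+C\tau^2\sup|G''|\le Cn .
\]
For $j\ge1$, we also have $|\Theta^{(j+1)}|\le C_jn\tau^{-j-1}\le C_jn\tau^{-2j}$.

So Lemma \ref{l2} applies with $\varrho=\min(h,\tau^2)$ and $\eta=\min(2h,\tau/2)$. Since $n\varrho\ge n^c$, both of its error terms are negligible when $L$ is a large constant. By \eqref{small}, so is the integral over $[a+\eta,a+2h]$. Thus $u=Av$ satisfies
\[
\Big|\int\varphi_{x,h}u\Big|\ge e^{-\tau\Omega/2+ck}.
\]

On the other hand, Lemma \ref{l1} and \eqref{rh} give $|\int u\,d\mu_{x,h}|\le e^{-\tau\Omega/2+C\Delta}$. Subtracting, we obtain
\[
\Big|\sum_{t_i\in T'}m_{x,h}(t_i)u(t_i)\Big|\ge e^{-\tau\Omega/2}.
\]
By \eqref{small}, this forces $\max_i|m_{x,h}(t_i)|\ge e^{cE}$. Lemma \ref{l3}, applied to the absolute value at $x$, provides the function $g$. $\Box$

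\section{Appendix}

\begin{lemma}\label{l1}
Suppose that (A) holds. Let $\Omega>0$ and $\tau=V'(\Omega)$. Let $u$ be holomorphic near the strip $|\Im z|\le\tau/2$, and $O(e^{-(\Re z)^2/2})$ in it. If $|u(s\pm\ii\tau/2)|\le Ue^{-s^2/2}$ for real $s$, then for every finite measure $\mu$,
\[
\Big|\int u\,d\mu\Big|\le CUe^{(V(\Omega)-\tau\Omega)/2}\|\mu\|_S .
\]
\end{lemma}

\noindent\textbf{Proof.} Write $u(t)=\int e^{\ii\omega t}\tilde u(\omega)\,d\omega$. Shifting the line of integration and using Plancherel's identity, we get $\int|\tilde u|^2e^{\tau|\omega|}\le CU^2$. By concavity,
\begin{equation}\label{tangent}
1/S(\omega)\le Ce^{V(\Omega)+\tau(|\omega|-\Omega)} .
\end{equation}
Apply the Cauchy--Schwarz inequality to $\int u\,d\mu=\int\tilde u\hat\mu$. $\Box$

\medskip
The next lemma shows that smoothing by $K$ damps the oscillations only by a power of $n$. Let $p\ge0$ be the order of vanishing of the polynomial $K$ at $1$.

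\begin{lemma}\label{l2}
Suppose that (B) and (C) hold, and fix an integer $L\ge p+3$. Let $a=x-h$, $0<\eta\le2h$, $0<\varrho\le h$ and $n\varrho\to\infty$. Let $\Theta$ be smooth on $[a,a+\eta]$, with $|\Im\Theta'|\ge cn$ and $|\Theta^{(k+1)}|\le C_kn\varrho^{-k}$ for $k\ge0$. Then, for large $n$, one of the two functions
\[
A(z)=\Big(\frac{z-a}h\Big)^j\Big(2-\frac{z-a}h\Big)^Le^{-(z-a)^2},\qquad j=0,1,
\]
satisfies
\[
\Big|\int_a^{a+\eta}\varphi_{x,h}\,A\,\Im e^\Theta\Big|\ge\frac{c|e^{\Theta(a)}|}{(nh)^{p+2}}-\frac{C\max|e^\Theta|}{(n\varrho)^L}-C|e^{\Theta(a+\eta)}|\,\mathbf 1_{\{\eta<2h\}} .
\]
Both functions are bounded by $n^Ce^{-(\Re z)^2/2}$ in any fixed horizontal strip.
\end{lemma}

\noindent\textbf{Proof.} The last assertion follows from $h\ge1/n$. Put $\Psi=\varphi_{x,h}A$ and $\mathcal D\Psi=-(\Psi/\Theta')'$. Integration by parts gives
\[
\int_a^{a+\eta}\Psi e^\Theta=\sum_{l=0}^{L-1}\Big[\frac{e^\Theta\,\mathcal D^l\Psi}{\Theta'}\Big]_a^{a+\eta}+\int_a^{a+\eta}e^\Theta\,\mathcal D^L\Psi .
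\]
We have $|\Psi^{(k)}|\le Ch^{-k-1}$, and
\[
|\mathcal D^l\Psi|\le Cn^{-l}\sum_{k\le l}\varrho^{k-l}|\Psi^{(k)}|\le Ch^{-1}(n\varrho)^{-l}.
\]
This bounds the last integral and the terms at $a+\eta$. These terms vanish if $\eta=2h$.

At $a$, the function $\Psi$ has a zero of exact order $k_0=p+j$, and $|\Psi^{(k_0)}(a)|\asymp h^{-k_0-1}$. So the terms at $a$ add up to
\[
\pm\,\Psi^{(k_0)}(a)\,e^{\Theta(a)}\,\Theta'(a)^{-k_0-1}\big(1+O(1/(n\varrho))\big).
\]
The argument of $\Theta'(a)$ stays away from $\pi\mathbb Z$. Hence, for $j=0$ or for $j=1$, the imaginary part of this number is, in absolute value, at least a fixed fraction of its modulus. $\Box$

\begin{lemma}\label{l3}
Consider a countable family of seminorms, each of which is an $L^2$ norm on an inner interval or the absolute value at a point of $]0,1[$. There is $g\in C^\infty([0,1])$ such that, for each of them and for all large $n$,
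\[
\|\mathbb E\,\gp\|\ge n^{-2}e^{-\log^2n}\max_i\|m_{\cdot,h}(t_i)\| .
\]
\end{lemma}

\noindent\textbf{Proof.} Let $\psi$ be smooth and supported in $]-1/2,1/2[$, with $\psi(0)=1$. Let the $\zeta_{k,i}$ be independent and uniform on $[-1,1]$, and put
\[
g(t)=\sum_{k\ge1}e^{-\log^2k}\sum_{i=1}^k\zeta_{k,i}\,\psi(kF(t)-i).
\]
Every realization is $C^\infty$. Fix $n$ and a maximizing index $i$, and condition on all the variables except $\zeta_{n,i}$. Then $\mathbb E\,\gp=w_0+\zeta_{n,i}w_1$, where $w_1=e^{-\log^2n}m_{\cdot,h}(t_i)$. The set of $\zeta$ with $\|w_0+\zeta w_1\|<n^{-2}\|w_1\|$ has diameter at most $2n^{-2}$, hence probability at most $n^{-2}$. By the Borel--Cantelli lemma, almost every $g$ has the required property. $\Box$

\begin{lemma}\label{l4}
In the setting of Section \ref{s4}, let $\kappa\asymp n^{\gamma-1}$ and
\[
\Pi_\kappa(z)=\prod_{i=1}^nb_\kappa(z-t_i),\qquad Q(s)=n\int_0^1q\Big(\frac{s-t}\kappa\Big)f(t)\,dt .
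\]
The following statements hold, with $s$ in an inner interval.
\begin{enumerate}
\item[(a)] For fixed $0<\theta\le1/2$, $\ \log|\Pi_\kappa(s\pm\ii\theta\kappa)|=-(\frac12-\theta)\kappa N(s)+O(\Delta)$.
\item[(b)] $\Pi_\kappa(s)=(-1)^n\sin(\pi nF(s))e^{G(s)}$, where $G=-Q+O(\log n)$ and $|G^{(k)}|\le C_kn\kappa^{-k}$ for $k\ge1$. Moreover, $Q=\kappa N/2+O(\Delta)$ and $Q'=\kappa N'/2+O(\Delta)$.
\item[(c)] $\log|\Pi_\kappa'(t_i)|\ge-\kappa N(t_i)/2-C\Delta$ for all $1\le i\le n$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} For $0\le\theta\le1/2$, the function $q_\theta(u)=-\log|b_1(u+\ii\theta)|$ is even and non-negative, and it decays exponentially. Its integral is $\pi(\frac12-\theta)$. Indeed, the integral vanishes at $\theta=1/2$. By the Cauchy--Riemann equations, its derivative in $\theta$ is the total change of $\arg b_1$ along the line, namely $-\pi$.

Extend $f$ to a positive function on $\mathbb R$ with bounded derivatives. Taylor's formula gives
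\begin{equation}\label{taylor}
n\int_{\mathbb R}q_\theta\Big(\frac{s-t}\kappa\Big)f(t)\,dt=\Big(\frac12-\theta\Big)\kappa N(s)+O(n\kappa^3),
\end{equation}
and the same holds with $f'$ and $N'$. For $s$ in an inner interval, the part of the integral outside $[0,1]$ is exponentially small, and so is its derivative in $s$. This proves the estimates for $Q$ and $Q'$.

For any function $\psi$, the difference $\sum_i\psi(t_i)-n\int_0^1\psi f$ is bounded by the total variation of $\psi$. With \eqref{taylor}, this proves (a). It also gives, for all $s\in[0,1]$,
\begin{equation}\label{trunc}
\sum_{i=1}^n\min\Big\{q\Big(\frac{s-t_i}\kappa\Big),\,2\log n\Big\}=Q(s)+O(\log n).
\end{equation}
The truncation can affect only the design point $t_j$ nearest to $s$. On inner intervals, $|b_\kappa(s-t_j)/\sin(\pi nF(s))|\asymp1/(n\kappa)$. Hence $G=-Q+O(\log n)$. In the same way, $\log|\Pi_\kappa'(t_i)|=-Q(t_i)+O(\log n)$ for every $i$. Since $Q$ is at most the integral in \eqref{taylor} with $\theta=0$, this proves (c).

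Finally, put $v=nF(s)$. Euler's reflection formula gives
\[
e^{G(s)}=\frac1\pi\Gamma(v)\Gamma(n+1-v)\prod_{i=1}^n\frac{b_\kappa(s-t_i)}{v-i}.
\]
Each derivative in $s$ of the logarithms of the Gamma factors is $O(n\log n)$. Up to a constant, the logarithm of the $i$-th quotient is
\[
\log\frac{b_1(u)}u-\log\int_0^1f(t_i+y(s-t_i))\,dy,\qquad u=\frac{s-t_i}\kappa .
\]
Its $k$-th derivative is $O(\kappa^{-k})$. This completes the proof of (b). $\Box$

\end{document}
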